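\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for inexact bilevel stochastic gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient methods for bilevel optimization work with approximate lower-level solutions, sampled derivatives, and truncated linear solves. Giovannelli, Kent, and Vicente gave a convergence theory that allows all three errors, with or without lower-level constraints.

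In this paper, we derive their main theorem from two observations. First, the adjoint gradient is a Schur complement, so one matrix identity controls both its error and its Lipschitz constant. Second, comparing each iterate with the exact projected gradient step makes the error enter linearly, so no second moment has to be estimated. The proof applies to every closed convex upper-level feasible set, for which the original stationarity measure needs a correction. It also yields the rates $1/k$ and $1/\sqrt{k}$ in the strongly convex and convex cases.
\end{abstract}

\section{Introduction}

In hyperparameter tuning, continual learning, and many other applications, a decision is judged through the solution of a second optimization problem. This leads to the bilevel problem
\begin{equation}\tag*{BLP}
\min_{x\in X,\; y\in\R^m} \; f_u(x,y) \quad\text{s.t.}\quad y\in\argmin_{y'\in Y(x)} f_\ell(x,y'),
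\end{equation}
where the upper-level (UL) feasible set $X\subseteq\R^n$ is nonempty, closed, and convex. We work in the setting of Giovannelli, Kent, and Vicente~\cite{GKV}. The function $f_u$ is $C^1$, the function $f_\ell$ is $C^2$, and the lower-level (LL) problem has a unique solution $y(x)$, which is a $C^1$ function of $x$. The task is thus to minimize $f(x)=f_u(x,y(x))$ over $X$. When $Y(x)=\R^m$, implicit differentiation gives the adjoint gradient (or hypergradient)
\begin{equation}\label{eq:adjoint}
\nabla f \;=\; \nabla_x f_u-\nabla^2_{xy}f_\ell\,(\nabla^2_{yy}f_\ell)^{-1}\nabla_y f_u .
\end{equation}

\subsection{Bilevel stochastic descent}

The bilevel stochastic gradient (BSG) method takes projected steps along an approximation of $-\nabla f$. The main theorem of~\cite{GKV} (Theorem~4.3 there) concerns nonconvex $f$. It states that, when all errors are of the order of the stepsize, a weighted sum of squared stationarity measures has finite expectation. Its proof uses two propositions and four lemmas. They treat the sensitivity of the direction (once for each of two linear solvers), the smoothness of $f$ (once for each LL case), the second moment of the direction, its error, and the expected decrease. Theorems~4.4 and~4.5 of~\cite{GKV} are companion results for strongly convex and convex $f$.

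The shortest comparable analysis that we know is due to Ghadimi and Wang~\cite[Lemma~2.2 and Theorem~2.1(c)]{GW}, for deterministic problems without constraints. They split the error in~\eqref{eq:adjoint} by means of six auxiliary differences, apply a perturbation bound for the inverse Hessian, and absorb the squared error under a stepsize restriction. Ehrhardt and Roberts~\cite[Lemmas~11--14]{ER} also perturb~\eqref{eq:adjoint} one factor at a time. Salehi et al.~\cite{SMRE} allow persistent sampling noise, and use mean-square error bounds and a small initial stepsize. In the presence of constraints, stationarity is usually measured by the gradient mapping~\cite{Nes,GLZ}; see~\cite{EK} for a recent bilevel example.

\subsection{Contributions of the paper}

The first contribution is a simpler proof of the main theorem of~\cite{GKV}, under weaker hypotheses. A single identity (Lemma~\ref{lem:schur}) replaces the factor-by-factor estimates, and a comparison with the exact step (Lemma~\ref{lem:step}) replaces the second-moment analysis. We need no perturbation bound for inverses, no conditional expectations, and no smallness or monotonicity of the stepsizes. No result of~\cite{GKV} is used.

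Both tools have precedents. Lemma~\ref{lem:schur} is the exact form of a familiar first-order expansion of Schur complements (see Stewart~\cite{Ste}), and a matrix version of adjoint error correction~\cite{PG}. We do not claim it as new linear algebra. Comparison with the exact step is standard for perturbed iterations~\cite{AFM}, and it is used in~\cite[Eq.~(2.25)]{GW} to bound distances in the convex case. Our point is that these two facts suffice for the whole theorem.

The second contribution concerns the UL constraints. The proof in~\cite{GKV} treats the projection $P_X$ as a linear map, and the theorem measures stationarity by $\|P_X\nabla f(x_k)\|$. As printed, that theorem is valid exactly when $X$ is a linear subspace, such as $\R^n$ (Remark~\ref{rem:proj}). We prove it for all closed convex $X$ with the gradient mapping, which equals $P_X\nabla f(x_k)$ on subspaces. We also recover the two companion theorems, with the same rates and with explicit constants of our own.

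\subsection{Organization of this paper}

Section~\ref{sec:method} recalls the method. Section~\ref{sec:ass} states the assumptions and proves the sensitivity bounds. Section~\ref{sec:conv} proves the main theorem and states the companion results, whose proofs are in the appendix. Section~\ref{sec:end} concludes. Vectors carry the Euclidean norm and matrices the spectral norm. For a vector function, $\nabla$ denotes the transposed Jacobian.

\section{The bilevel stochastic gradient method}\label{sec:method}

\subsection{The unconstrained and constrained lower-level cases}

In both cases, the LL solution satisfies a square system $G(x,w(x))=0$. If $Y(x)=\R^m$, we take $w=y$ and $G=\nabla_y f_\ell$. If
$Y(x)=\{y : c_I(x,y)\le0,\ c_E(x,y)=0\}$, with $c_I$ and $c_E$ of class $C^2$, we append the multipliers and use the KKT equations:
\[
w=(y,z_I,z_E),\qquad
G(x,w)=\begin{pmatrix}\nabla_y f_\ell+\nabla_y c_I\,z_I+\nabla_y c_E\,z_E\\ z_I\circ c_I\\ c_E\end{pmatrix},
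\]
where $\circ$ is the componentwise product.

\subsection{A unified notation}

Regard $f_u$ as a function of $(x,w)$. We arrange the derivatives of $f_u$ and $G$ in one block matrix,
\[
D(x,w)\;=\;\begin{pmatrix}\nabla_x f_u&\nabla_x G\\ \nabla_w f_u&\nabla_w G\end{pmatrix}.
\]
For any matrix $D=\left(\begin{smallmatrix}a&A\\ b&B\end{smallmatrix}\right)$ of this shape with $B$ nonsingular, let
\[
S(D)=a-AB^{-1}b,\qquad U(D)=\begin{pmatrix}I_n&-AB^{-1}\end{pmatrix},\qquad V(D)=\begin{pmatrix}1\\-B^{-1}b\end{pmatrix}.
\]
The vector $S(D)$ is the Schur complement of $B$ in $D$. The right-hand side of~\eqref{eq:adjoint} is an instance of it.

\subsection{The BSG method}

The input is a point $x_1\in X$ and a deterministic sequence of stepsizes $\alpha_k>0$. (We count from $k=1$ so that stepsizes such as $\gamma/k$ are defined.) Iteration $k$ has three steps.
\begin{description}
\item[Step 1.] Find an approximation $\tilde w_k$ of $w(x_k)$.
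\item[Step 2.] Draw an estimate $D_k=\left(\begin{smallmatrix}a_k&A_k\\ b_k&B_k\end{smallmatrix}\right)$ of $D(x_k,\tilde w_k)$, and find an approximation $d_k$ of $-S(D_k)$.
\item[Step 3.] Set $x_{k+1}=P_X(x_k+\alpha_k d_k)$.
\end{description}
If the adjoint equation $B_k\lambda=b_k$ is solved with residual $r_k=B_k\lambda-b_k$, the error in Step~2 is $d_k+S(D_k)=A_kB_k^{-1}r_k$. If $B_k^{-1}$ is replaced by a truncated Neumann series with remainder $R_k$, the error is $-A_kR_kb_k$.

\section{Assumptions, sensitivity, and smoothness}\label{sec:ass}

\subsection{General assumptions}

\begin{assumption}[Smoothness]\label{ass:smooth}
On an open set containing $X$, the map $w(\cdot)$ is $C^1$ and $G(x,w(x))=0$. The map $D$ is $L_D$-Lipschitz on $X\times W$, for some set $W$ containing $w(X)$ and all the $\tilde w_k$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
Each matrix $D(x,w(x))$ with $x\in X$, and each realization of each $D_k$, satisfies $\|(a,b)\|\le C$, $\|A\|\le C$, and $\|B^{-1}\|\le C_\ell$.
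\end{assumption}

\begin{assumption}[Inexactness]\label{ass:err}
For all $k$,
\[
\E\|\tilde w_k-w(x_k)\|\le C_w\alpha_k,\qquad
\E\|D_k-D(x_k,\tilde w_k)\|\le C_D\alpha_k,\qquad
\E\|d_k+S(D_k)\|\le C_r\alpha_k .
\]
\end{assumption}

\begin{remark}\label{rem:ass}
These conditions follow from the hypotheses of~\cite{GKV}.

The differentiability of $w(\cdot)$ belongs to the setting of~\cite[Sections~1 and~2.2]{GKV}. There, $w(\cdot)$ is the solution given by the implicit function theorem (under linear independence, strict complementarity, and second-order sufficiency in the constrained case). Let $W$ be the set of all $w$ whose multipliers, if any, obey the bound assumed in~\cite{GKV}. By Assumptions~3.1 and~3.4 there, each entry of $D$ is a sum of Lipschitz functions and of products of a multiplier with a bounded Lipschitz function. (The constraints are Lipschitz because their gradients are bounded.) Hence $D$ is Lipschitz on $X\times W$.

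The bounds in Assumption~\ref{ass:bound} are among those imposed by~\cite[Assumptions~3.1, 3.3, 3.4, and~3.6]{GKV}.

In Assumption~\ref{ass:err}, the first bound follows from~\cite[Assumption~3.9]{GKV} by Jensen's inequality. The second is~\cite[Assumption~3.10]{GKV}, up to the choice of norm. The third holds for the two solvers above because $\|r_k\|$ and $\|R_k\|$ are $O(\alpha_k)$ by~\cite[Assumption~3.11]{GKV}. For any other solver admitted in~\cite{GKV}, combine that residual bound with Assumption~3.8 there, applied to the inexact and exact calculations on the same data $D_k$.

We do not use the second-moment bound~\cite[Assumption~3.7]{GKV}, independence of the samples, or Lipschitz continuity of the sampled derivatives.
\end{remark}

\subsection{Sensitivity of the adjoint gradient and smoothness of the true objective}

\begin{lemma}\label{lem:schur}
If $D$ and $D'$ have nonsingular lower right blocks, then
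\[
S(D)-S(D')\;=\;U(D)\,(D-D')\,V(D').
\]
\end{lemma}

\begin{proof}
We have $U(D)D=\begin{pmatrix}S(D)&0\end{pmatrix}$ and $D'V(D')=\left(\begin{smallmatrix}S(D')\\0\end{smallmatrix}\right)$. Multiply the first equality on the right by $V(D')$ and the second on the left by $U(D)$, and subtract.
\end{proof}

Let $\kappa=(1+C^2C_\ell^2)^{1/2}$. The matrices in Assumption~\ref{ass:bound} have $\|U\|\le\kappa$ and $\|V\|\le\kappa$, so any two of them satisfy
\begin{equation}\label{eq:sens}
\|S(D)-S(D')\|\;\le\;\kappa^2\|D-D'\|.
\end{equation}
We apply this once to two exact matrices and once to an exact and a sampled matrix. Write $\varepsilon_k=\|\nabla f(x_k)+d_k\|$ for the total error in the direction.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{ass:smooth}--\ref{ass:err}, the gradient $\nabla f$ is bounded by $C_f$ and $L$-Lipschitz on $X$, and $\E[\varepsilon_k]\le C_d\alpha_k$, where
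\[
C_f=\kappa C,\qquad L=\kappa^3L_D,\qquad C_d=\kappa^2(L_DC_w+C_D)+C_r .
\]
\end{proposition}

\begin{proof}
Let $\varphi(x)=(x,w(x))$ and $D=D(\varphi(x))$. Differentiating $G\circ\varphi=0$ gives $A+\nabla w\,B=0$, that is, $\nabla\varphi=U(D)$. Hence $\varphi$ is $\kappa$-Lipschitz on the convex set $X$, and
\[
\nabla f(x)\;=\;U(D)\begin{pmatrix}a\\ b\end{pmatrix}\;=\;S(D)
\]
has norm at most $\kappa C$. By~\eqref{eq:sens}, the composition $\nabla f=S\circ D\circ\varphi$ is Lipschitz with constant $\kappa^2\cdot L_D\cdot\kappa$. By~\eqref{eq:sens} again,
\[
\varepsilon_k\;\le\;\kappa^2\big(L_D\|w(x_k)-\tilde w_k\|+\|D(x_k,\tilde w_k)-D_k\|\big)+\|S(D_k)+d_k\|,
\]
and it remains to take expectations.
\end{proof}

\section{Convergence rate of the BSG method}\label{sec:conv}

Define the exact step $\bar x_k$ and the gradient mapping $p_k$ by
\[
\bar x_k\;=\;P_X\big(x_k-\alpha_k\nabla f(x_k)\big)\;=\;x_k-\alpha_kp_k .
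\]
The optimality condition for this projection reads
\begin{equation}\label{eq:vi}
(\nabla f(x_k)-p_k)^\top(x-\bar x_k)\;\ge\;0\qquad\text{for all }x\in X.
\end{equation}
In particular, $p_k=0$ if and only if $x_k$ is a stationary point of $f$ on $X$. Taking $x=x_k$ gives
\begin{equation}\label{eq:p}
\|p_k\|^2\;\le\;\nabla f(x_k)^\top p_k,\qquad\text{and hence}\qquad\|p_k\|\le C_f .
\end{equation}

\subsection{Rate in the nonconvex case}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{ass:smooth}--\ref{ass:err}, with $N=LC_f^2+C_fC_d$,
\begin{equation}\label{eq:step}
\E[f(x_{k+1})]\;\le\;\E[f(x_k)]-\alpha_k\,\E[\nabla f(x_k)^\top p_k]+N\alpha_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $P_X$ is nonexpansive, $\|x_{k+1}-\bar x_k\|\le\alpha_k\varepsilon_k$. Using the Lipschitz continuity first of $f$ and then of $\nabla f$, we get
\[
f(x_{k+1})\;\le\;f(\bar x_k)+C_f\alpha_k\varepsilon_k
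\;\le\;f(x_k)-\alpha_k\nabla f(x_k)^\top p_k+\tfrac L2\alpha_k^2\|p_k\|^2+C_f\alpha_k\varepsilon_k .
\]
Now take expectations, using $\|p_k\|\le C_f$ and $\E[\varepsilon_k]\le C_d\alpha_k$. They are finite because $|f(x_{k+1})-f(x_k)|\le C_f\alpha_k(C_f+\varepsilon_k)$.
\end{proof}

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:smooth}--\ref{ass:err} hold. Suppose that $f(x_k)\ge f_{\inf}$ for all $k$, that $\sum_k\alpha_k=\infty$, and that $\sum_k\alpha_k^2<\infty$. Then
\[
\E\Big[\sum_{k=1}^\infty\alpha_k\|p_k\|^2\Big]\;\le\;f(x_1)-f_{\inf}+N\sum_{k=1}^\infty\alpha_k^2\;<\;\infty
\]
and
\[
\lim_{K\to\infty}\E\left[\frac{\sum_{k=1}^K\alpha_k\|p_k\|^2}{\sum_{k=1}^K\alpha_k}\right]=0 .
\]
If $X$ is a linear subspace, in particular if $X=\R^n$, then $p_k=P_X\nabla f(x_k)$.
\end{theorem}

\begin{proof}
Insert~\eqref{eq:p} into~\eqref{eq:step}, sum over $k\le K$, and let $K\to\infty$. This gives the first claim, and the second follows from $\sum_k\alpha_k=\infty$. For a subspace, $P_X$ is linear and fixes $x_k$, so $\bar x_k=x_k-\alpha_kP_X\nabla f(x_k)$.
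\end{proof}

This completes the proof of the main theorem. The next remark shows that we have covered every set $X$ for which the original formulation is valid.

\begin{remark}\label{rem:proj}
Take $f_u(x,y)=g^\top x$ and $f_\ell(x,y)=\|y\|^2/2$, with no LL constraints and exact calculations. If $x_1$ minimizes $g^\top x$ over $X$, the method never moves, and all the hypotheses of~\cite[Theorem~4.3]{GKV} hold. The conclusion printed there, $\sum_k\alpha_k\|P_Xg\|^2<\infty$, forces $P_Xg=0$. This fails already for $X=[0,1]$ and $g=1$.

More generally, suppose that the printed conclusion holds for all such problems on a given $X$. Whenever $g^\top x$ attains its minimum on $X$, we then have $P_Xg=0$, which means that $0\in X$ and $g^\top x\le0$ on $X$. Thus $-g^\top x$ attains its minimum too, and the same reasoning shows that $g\perp X$. For $z\in\operatorname{span}X$, take $g=P_Xz-z\in\operatorname{span}X$. The minimum of $g^\top x$ is attained at $P_Xz$, so $g\perp X$, whence $g=0$ and $z\in X$. Therefore $X$ is a linear subspace.
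\end{remark}

\subsection{Rate in the strongly convex case}

For the companion results we need the following assumption, with $c>0$ here and $c=0$ in the next subsection.

\begin{assumption}[Convexity and bounded iterates]\label{ass:convex}
For some $c\ge0$ and all $x,x'\in X$,
\[
f(x')\;\ge\;f(x)+\nabla f(x)^\top(x'-x)+\tfrac c2\|x'-x\|^2 .
\]
Moreover, $f$ has a minimizer $x_*$ on $X$, and there is a constant $\Theta$ with $\|x_k-x_*\|\le\Theta$ for all $k$.
\end{assumption}

Intersecting $X$ with the closed ball of radius $\Theta$ about $x_*$ does not change the iterates. Hence the other assumptions are needed only on that intersection. This matters when $c>0$, since a strongly convex function cannot have a bounded gradient on all of $\R^n$. We set
\[
M\;=\;2C_f^2+2C_d\Theta .
\]

\begin{theorem}\label{thm:strong}
Let Assumptions~\ref{ass:smooth}--\ref{ass:err} and~\ref{ass:convex} hold with $c>0$, and let $\alpha_k=\gamma/k$ with $2c\gamma>1$. Then, for all $k\ge1$,
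\[
\E[\|x_k-x_*\|^2]\;\le\;\frac{2\gamma^2M}{(2c\gamma-1)\,k},\qquad
\E[f(x_k)]-f(x_*)\;\le\;\frac{2\gamma^2N}{(2c\gamma-1)\,k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:strong}. We may always enlarge $\Theta$ so that $L\Theta\ge C_f$, and then $N\le LM/2$. This gives the two bounds of~\cite[Theorem~4.4]{GKV}, with $2C_f^2$ in place of the second-moment constant $G_d$ used there. (Those bounds are infinite if $2c\gamma=1$.) The proof of the second bound in~\cite{GKV} relies on $P_X\nabla f(x_*)=0$, which can fail at a boundary minimizer and is not needed here.

\subsection{Rate in the convex case}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:smooth}--\ref{ass:err} and~\ref{ass:convex} hold with $c=0$, and let $\alpha_k=\bar\alpha/\sqrt k$ with $\bar\alpha>0$. Then, for all $k\ge1$,
\[
\min_{1\le s\le k}\E[f(x_s)]-f(x_*)\;\le\;\frac{\Theta^2/(2\bar\alpha)+\bar\alpha M}{\sqrt k}.
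\]
\end{theorem}

The proof is in Appendix~\ref{app:convex}. With the same change of constants, this is~\cite[Theorem~4.5]{GKV}. The second term of the numerator is printed there with an extra factor $M$, which appears to be a misprint.

\section{Concluding remarks}\label{sec:end}

The bilevel structure enters the analysis only through Proposition~\ref{prop:main}. That proposition does not use the symmetry of $B$ or the particular form of $G$, so the results also apply to other square systems $G(x,w)=0$ that satisfy the assumptions. As in~\cite{GKV}, the sampling error must shrink with the stepsize, which in practice calls for growing batches. This is what makes a first-moment argument possible. Fixed batch sizes require cancellation of the noise across iterations and are not covered here.

\appendix

\section{Theorem~\ref{thm:strong}}\label{app:strong}

The distance recursion and the induction below follow Nemirovski et al.~\cite{NJLS}. Write $e_k=x_k-x_*$, $\Delta_k=f(x_k)-f(x_*)$, and $g_k=\nabla f(x_k)$.

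We begin with two facts that hold for all $c\ge0$. Assumption~\ref{ass:convex} and $\nabla f(x_*)^\top e_k\ge0$ give
\begin{equation}\label{eq:cvx}
\tfrac c2\|e_k\|^2\;\le\;\Delta_k\;\le\;g_k^\top e_k-\tfrac c2\|e_k\|^2 .
\end{equation}
Next, nonexpansiveness gives $\|e_{k+1}\|\le\|e_k-\alpha_kg_k\|+\alpha_k\varepsilon_k$. For nonnegative numbers, $u\le v+\delta$ implies $u^2-v^2\le2u(u-v)\le2u\delta$. Hence $\|e_{k+1}\|^2\le\|e_k-\alpha_kg_k\|^2+2\Theta\alpha_k\varepsilon_k$, and so
\begin{equation}\label{eq:dist}
\E[\|e_{k+1}\|^2]\;\le\;\E[\|e_k\|^2]-2\alpha_k\E[g_k^\top e_k]+M\alpha_k^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
We may assume that $X$ has more than one point, so that $L\ge c$. Let $\theta=2c\gamma>1$. We claim that both pairs $(t_k,Z)=(\E[\|e_k\|^2],M)$ and $(t_k,Z)=(\E[\Delta_k],N)$ satisfy
\begin{equation}\label{eq:rec}
t_k\le\frac{Z}{2c^2}\quad(k\ge1),\qquad
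t_{k+1}\le\Big(1-\frac\theta k\Big)t_k+\frac{\gamma^2Z}{k^2}\quad(k\ge\theta).
\end{equation}
The right-hand side of~\eqref{eq:cvx} is at most $C_f^2/(2c)$. Since $M\ge2C_f^2$ and $N\ge cC_f^2$, the first bound holds for both pairs. The recursion for the first pair follows from~\eqref{eq:dist}, because $g_k^\top e_k\ge c\|e_k\|^2$ by~\eqref{eq:cvx}.

For the second pair, we test~\eqref{eq:vi} at a point between $x_k$ and $x_*$, a standard device also used in~\cite[Theorem~2.1(a)]{GW}. If $k\ge\theta$, then $2c\alpha_k\le1$, so $x=x_k-2c\alpha_ke_k$ lies in $X$. This gives $(g_k-p_k)^\top(p_k-2ce_k)\ge0$, and hence, by~\eqref{eq:cvx},
\[
g_k^\top p_k\;\ge\;2c\,g_k^\top e_k-c^2\|e_k\|^2+\|p_k-ce_k\|^2\;\ge\;2c\Delta_k .
\]
This is a projected Polyak--{\L}ojasiewicz inequality (compare~\cite{KNS}). Inserting it into~\eqref{eq:step} proves the claim.

Let $Q=2\gamma^2Z/(\theta-1)$. We show that $t_k\le Q/k$ for all $k$. Since
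\[
Q=\frac{\theta^2}{\theta-1}\cdot\frac{Z}{2c^2}\;\ge\;(\theta+1)\frac{Z}{2c^2},
\]
the first part of~\eqref{eq:rec} covers all $k\le\theta+1$. For $k\ge\theta$, induction and $\gamma^2Z\le(\theta-1)Q$ give
\[
t_{k+1}\;\le\;\frac{(k-\theta)Q+(\theta-1)Q}{k^2}\;=\;\frac{(k-1)Q}{k^2}\;\le\;\frac Q{k+1}.\qedhere
\]
\end{proof}

\section{Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Let $t_s=\E[\|e_s\|^2]\in[0,\Theta^2]$. By~\eqref{eq:cvx} and~\eqref{eq:dist}, we have $2\E[\Delta_s]\le(t_s-t_{s+1})/\alpha_s+M\alpha_s$. Since $1/\alpha_s$ is increasing, the usual summation by parts gives
\[
2\sum_{s=1}^k\E[\Delta_s]
\;\le\;\frac{t_1}{\alpha_1}+\sum_{s=2}^k\Big(\frac1{\alpha_s}-\frac1{\alpha_{s-1}}\Big)t_s+M\sum_{s=1}^k\alpha_s
\;\le\;\frac{\Theta^2\sqrt k}{\bar\alpha}+2M\bar\alpha\sqrt k .
\]
Dividing by $2k$ proves the theorem.
\end{proof}

\end{document}
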